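# Limit Theorems for Sequential Monte Carlo Samplers with Adaptive Resampling at Every Threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** We study Sequential Monte Carlo samplers which perform multinomial resampling whenever the effective sample size (ESS) falls below a threshold. For a fixed number of steps, and under square integrability conditions, we find the limit law of the estimates at every threshold. This law need not be Gaussian. We then let the number of steps grow with the number of particles. Here we assume bounded incremental weights that are close to one in a high moment, an $L^p$ contraction and a non-degeneracy condition. At every threshold strictly between zero and the number of particles, we obtain a normal approximation for the logarithm of the estimated normalizing constant, with an error bound and a variance that can be read from the ESS values of a single run. Estimates of expectations obey a similar result if resampling is suspended shortly before the end. Neither proof requires the resampling times to become deterministic.

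**Keywords:** Adaptive Resampling, Central Limit Theorem, Effective Sample Size, Normalizing Constants, Sequential Monte Carlo.

## 1. Introduction

Let $\pi_0,\ldots,\pi_n$ be probability distributions on a common space, with unknown normalizing constants $Z_0,\ldots,Z_n$. The Sequential Monte Carlo (SMC) sampler of Del Moral, Doucet and Jasra (2006), henceforth DDJ, approximates them by $N$ weighted particles, which are resampled when the ESS is too small. The central limit theorem of DDJ (their Proposition 3.2) does not cover this rule. It fixes $n$ and assumes that resampling occurs either never or at every step.

Adaptive resampling was later analysed by Douc and Moulines (2008), Del Moral, Doucet and Jasra (2012) and Chan and Lai (2013). These authors also fix $n$, and their Gaussian limits are those of a sampler run on a single deterministic schedule. This reduction needs a margin between the limiting ESS and the threshold. There is no margin when the two are equal. More importantly, the margin disappears when many closely spaced targets are used, since the ESS then crosses the threshold almost continuously.

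We treat both situations. For fixed $n$, we identify the limit at every threshold and show that asymptotic normality can fail at the customary threshold $N/2$. For many small steps, under assumptions (A1)–(A3) below, we prove a normal approximation in which the number of resampling operations may grow in proportion to $N$. The step size may tend to zero at any rate relative to $N$.

Section 2 describes the sampler. Section 3 states the results and relates them to the literature. Section 4 verifies the assumptions for samplers built from Markov chain Monte Carlo (MCMC) kernels. All proofs are in the Appendix.

## 2. SMC Samplers with Adaptive Resampling

### 2.1. Algorithm

Let $K_k$ and $L_{k-1}$ be forward and backward Markov kernels such that
$$\pi_k(\mathrm dy)L_{k-1}(y,\mathrm dx)=w_k(x,y)\,\pi_{k-1}(\mathrm dx)K_k(x,\mathrm dy).\tag{1}$$
Thus $w_k$ is the incremental weight of DDJ divided by $Z_k/Z_{k-1}$. For a path $(X_k)$, set
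$$W_{s,t}=\prod_{k=s+1}^{t}w_k(X_{k-1},X_k).$$
A bar denotes an average over the $N$ particles. Fix $c\ge1$, so that the threshold is $N/c$.

- Draw $N$ independent particles from $\pi_0$ and put $s=0$.
- For $k=1,\ldots,n$, move the particles independently using $K_k$, and compute
$$\pi_k^N(f)=\frac{\overline{W_{s,k}f(X_k)}}{\overline{W_{s,k}}},\qquad \mathrm{ESS}_k=N\,\frac{(\overline{W_{s,k}})^2}{\overline{W_{s,k}^2}}.$$
If $k<n$ and $\mathrm{ESS}_k<N/c$, replace the particles by $N$ independent draws from $\pi_k^N$ and put $s=k$.

An initial importance sampling step is included by taking $\pi_0$ to be a point mass. If all weights vanish, the outputs are defined arbitrarily. We set $\pi_0^N=\pi_0$.

Let $T_1<\cdots<T_r$ be the resampling times, with $T_0=0$ and $T_{r+1}=n$. We call the intervals between them *epochs*. The usual estimate of $Z_n/Z_0$, divided by its true value, is
$$\mathcal Z=\prod_{j=1}^{r+1}\overline{W_{T_{j-1},T_j}}.$$

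### 2.2. Notation

Write $\mathbb E_{s,x}$ for expectation under the chain with kernels $K_k$ started at $X_s=x$, and $\mathbb E_s$ when $X_s\sim\pi_s$. Define
$$Q^{(q)}_{s,t}f(x)=\mathbb E_{s,x}[W_{s,t}^q f(X_t)],\qquad Q_{s,t}=Q_{s,t}^{(1)},\qquad g_k=Q_{k,n}1.$$
By (1), $\pi_sQ_{s,t}=\pi_t$. In the notation of DDJ, $g_k=\widetilde\pi_n(x_k)/\pi_k(x_k)$. Since $g_n=1$ and $\pi_0(g_0)=1$, telescoping gives
$$\mathcal Z=\prod_{j=1}^{r+1}\frac{\overline{W_{T_{j-1},T_j}\,g_{T_j}(X_{T_j})}}{\pi^N_{T_{j-1}}(g_{T_{j-1}})}\tag{2}$$
whenever the denominators are positive.

The norm $\|\cdot\|_p$ is taken under $\pi_k$ for a function of $x_k$, and under $\mu_k=\pi_{k-1}\otimes K_k$ for a function of $(x_{k-1},x_k)$. For the latter, $K_kF(x)=\int F(x,y)K_k(x,\mathrm dy)$.

## 3. Convergence Results

### 3.1. A Fixed Number of Steps

A *schedule* is a deterministic sequence $\mathbf t=(0=t_0<\cdots<t_{r+1}=n)$. For $t_{j-1}<k\le t_j$, put $s=t_{j-1}$ and $\chi_k=\mathbb E_s[W_{s,k}^2]\in[1,\infty]$. The schedule is *admissible* if, for $0<k<n$, we have $\chi_k\ge c$ when $k\in\mathbf t$ and $\chi_k\le c$ otherwise. Such a time $k$ is a *tie* if $\chi_k=c$.

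Let $\mathbb G_1,\ldots,\mathbb G_{r+1}$ be independent centred Gaussian fields. The field $\mathbb G_j$ is indexed by functions of the path in epoch $j$ and has their covariance under $\mathbb E_{t_{j-1}}$. For such a function $F$ with mean zero, let $f(x)=\mathbb E_{t_{j-1},x}F$ and
$$G(F)=\mathbb G_j(F)+\sum_{i<j}\mathbb G_i\big(W_{t_{i-1},t_i}\,Q_{t_i,t_{j-1}}f(X_{t_i})\big).\tag{3}$$
At a tie $k$, set $U_k^{\mathbf t}=G(W_{s,k}^2-2cW_{s,k}+c)$. Let $\mathcal A_{\mathbf t}$ be the event that $U_k^{\mathbf t}>0$ at all ties in $\mathbf t$ and $U_k^{\mathbf t}\le0$ at all other ties. We consider either of the pairs
$$Y_N=\sqrt N\log\mathcal Z,\qquad Y^{\mathbf t}=\sum_j\mathbb G_j\big(W_{t_{j-1},t_j}g_{t_j}(X_{t_j})\big),$$
$$Y_N=\sqrt N\{\pi_n^N(\varphi)-\pi_n(\varphi)\},\qquad Y^{\mathbf t}=G\big(W_{t_r,n}\{\varphi(X_n)-\pi_n(\varphi)\}\big).$$

**Proposition 3.1.** *Fix the model, $n$ and $c\ge1$. Suppose that, for every admissible schedule, the arguments of the Gaussian fields in $Y^{\mathbf t}$ and $U_k^{\mathbf t}$ are square integrable. Then $Y_N$ converges in distribution to a variable $Y$ such that, for bounded continuous $\psi$,*
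$$\mathbb E\,\psi(Y)=\sum_{\mathbf t\text{ admissible}}\mathbb E\big[\psi(Y^{\mathbf t})\,\mathbb I_{\mathcal A_{\mathbf t}}\big].\tag{4}$$
*The hypothesis holds if $\mathbb E_s[W_{s,k}^4]$ and $\mathbb E_s[W_{s,n}^2\varphi(X_n)^2]$ are finite for all $s<k\le n$.*

**Remark.** Without ties there is one admissible schedule and (4) is the known Gaussian limit. The two schedules considered by DDJ give their variance expressions.

**Remark.** The limit can be non-Gaussian. Take $n=2$ and $c=2$, and on $(0,\infty)$ let
$$\pi_k(\mathrm dy)=ye^{-y}\mathrm dy,\qquad K_k(x,\mathrm dy)=e^{-y}\mathrm dy,\qquad L_{k-1}(y,\cdot)=\pi_{k-1}.$$
Then $w_k(x,y)=y$, time 1 is a tie, and $U_1^{\mathbf t}$ is non-degenerate. For the normalizing constant, $Y^{\mathbf t}$ has variance 2 with resampling and 3 without. By the symmetry of centred Gaussian vectors, (4) gives
$$\mathbb E\cos(zY)=\tfrac12\big(e^{-z^2}+e^{-3z^2/2}\big).$$
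No normal variable satisfies this identity.

### 3.2. A Growing Number of Steps

The model may now depend on $N$. Define
$$\Delta_k(x,y)=w_k(x,y)g_k(y)-g_{k-1}(x),\qquad d_k=\|\Delta_k\|_2^2,\qquad D_t=\sum_{k=1}^td_k,\qquad D=D_n.$$
We assume that the following hold for some $a\ge2$, $0<\lambda<1$ and $\varepsilon>0$.

- **(A1)** For all $k$, $0\le w_k\le a$ and $\|w_k-1\|_{128}\le\varepsilon$.
- **(A2)** For all $k$, $2\le p\le128$ and $q=1,\ldots,16$, we have $\|Q^{(q)}_{k-1,k}f\|_p\le\lambda\|f\|_p$ whenever $\pi_k(f)=0$.
- **(A3)** $D\ge1/a$, and $D_t-D_s\ge\varepsilon^2(t-s)/a$ whenever $t-s\ge a$.

The weights need not be bounded away from zero, and the kernels need not be uniformly ergodic. For $c>1$, put $\Lambda=\log c$ and
$$\Psi(x)=(c-1)\lfloor x/\Lambda\rfloor+e^{x-\Lambda\lfloor x/\Lambda\rfloor}-1,\qquad \widehat V=\sum_{j=1}^{r+1}\Big(\frac N{\mathrm{ESS}_{T_j}}-1\Big).$$
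The function $\Psi$ is continuous, with slope between 1 and $c$. The errors are measured by
$$\rho=(\varepsilon+N^{-1/2})^{1/2},\qquad \delta=\rho^2(1+D/N).$$
Let $\mathcal K(Y)$ be the Kolmogorov distance between the law of $Y$ and $\mathcal N(0,1)$.

**Proposition 3.2.** *Assume (A1)–(A3) and $c>1$. There is a constant $C$, depending only on $(a,\lambda,c)$, such that the following hold for all $n$ and $N$.*

*(a) With probability at least $1-C\delta$, we have $|\widehat V/\Psi(D)-1|\le C\rho$. Both for $v=\Psi(D)$ and for $v=\widehat V$,*
$$\mathcal K\left(\sqrt{\frac Nv}\Big(\log\mathcal Z+\frac v{2N}\Big)\right)\le C\delta^{1/5}.\tag{5}$$

*(b) Let $\pi_n(\varphi)=0$, $\|\varphi\|_2=1$ and $\|\varphi\|_{12}\le a$. If resampling is suspended after time $n-\lceil\varepsilon^{-1/2}\rceil$, then*
$$\mathcal K\big(\sqrt{\mathrm{ESS}_n}\;\pi_n^N(\varphi)\big)\le C\delta^{1/3}.\tag{6}$$
*The bound (6) also holds without this suspension if $|D-j\Lambda|>C\rho D$ for all integers $j\ge1$.*

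**Remark.** The bounds tend to zero whenever $\varepsilon\to0$, $N\to\infty$ and $D=O(N)$. The number of resampling operations is approximately $D/\Lambda$. Part (a) gives a bias correction and a confidence interval from the ESS values alone. In part (b), the weighted sample has the accuracy of $\mathrm{ESS}_n$ independent draws from $\pi_n$.

**Remark.** Since $K_k\Delta_k=0$, the variance of DDJ for resampling after every move is
$$\sigma^2_{SMC,n}=D+\sum_{k=0}^{n-1}\|g_k-1\|_2^2.\tag{7}$$
In comparison, $D\le\Psi(D)\le D(c-1)/\log c$. Adaptive resampling therefore removes the sum in (7), at the cost of a factor depending only on the threshold.

### 3.3. Connections to other work

The closest results are the fixed-horizon theorems cited in Section 1. In particular, Del Moral, Doucet and Jasra (2012) couple the adaptive sampler with a deterministically scheduled one and avoid ties by randomizing the threshold. Proposition 3.1 applies such a coupling to each schedule separately.

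The form of $\Psi$ has been anticipated. Beskos, Crisan and Jasra (2014) obtain lognormal weights for product targets in high dimension, and treat resampling by comparison with deterministic times. Beskos, Crisan, Jasra and Whiteley (2014) study the variance of the normalizing constant in that setting. Syed *et al.* (2024) derive related formulae in an idealized model with independent incremental weights. Proposition 3.2 is a distributional result for the actual random schedule, without product structure or independence. Its part (b) gives conditions under which the rule of thumb of Kong, Liu and Wong (1994) is asymptotically exact.

Bérard, Del Moral and Doucet (2014) prove a lognormal limit for $n$ proportional to $N$. They use selection at every step, weights bounded above and below, and a Dobrushin contraction. Del Moral and Tindel (2005) give Berry–Esseen bounds for non-adaptive schemes.

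Several of our tools are borrowed. The martingale behind (2) is standard (Del Moral, 2004). Stability in $L^p$ was used for SMC samplers by Schweizer (2012). Controlling a particle's marginal law on an event where the normalizers are not small is an idea used by Marion, Mathews and Schmidler (2023); see also Le Fay, Chopin and Vihola (2026).

## 4. Samplers Based on MCMC Kernels

### 4.1. Sufficient Conditions

Let $K_k$ be $\pi_k$-invariant and let $L_{k-1}$ be its reversal, so that $w_k(x,y)=\pi_k(x)/\pi_{k-1}(x)$.

**Proposition 4.1.** *Suppose that, for all $k$,*
$$w_k\le a_0,\qquad \varepsilon/a_0\le\|w_k-1\|_2\le\|w_k-1\|_{128}\le\varepsilon,$$
*and that $K_k$ has norm at most $\beta$ on the centred functions of $L^2(\pi_k)$, where $2a_0^{16}\beta^{1/64}<1$. If $\varepsilon$ is sufficiently small and $n\varepsilon^2\ge1/a_0$, then (A1)–(A3) hold with $a$ and $\lambda$ depending only on $(a_0,\beta)$. Moreover $\sigma^2_{SMC,n}\ge(2-O(\varepsilon))D$.*

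The condition on $\beta$ is met by iterating a reversible kernel with an absolute spectral gap. The number of iterations depends only on $a_0$ and the gap. At the threshold $N/2$ we have $\Psi(D)<1.45D$, so for small $\varepsilon$ the adaptive rule has a smaller variance than resampling after every move.

### 4.2. Illustration

On $\mathbb R^d$, let $\pi_k=\mathcal N(0,(1+1/d)^{-k}I_d)$. Under $\pi_{k-1}$, the weight is distributed as
$$(1+1/d)^{d/2}\exp\{-\chi^2_d/(2d)\},$$
where $\chi_d^2$ is a chi-squared variable. Hence $w_k\le e^{1/2}$, and $\|w_k-1\|_p$ is of order $d^{-1/2}$ for each $p$. A Gaussian autoregressive kernel with a sufficiently small fixed coefficient $\beta$ then satisfies Proposition 4.1, and $D$ is of order $n/d$. The approximation (5) is therefore valid as $d,N\to\infty$ at any relative rate, provided that $d\le n=O(dN)$.

## 5. Conclusion

For a fixed number of steps, ties between the ESS and the threshold can destroy asymptotic normality, and (4) describes what replaces it. For many small steps satisfying (A1)–(A3), the log normalizing constant estimate is approximately normal at every threshold $N/c$ with $c>1$, and its variance is observable.

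We do not claim that the exponents in the assumptions or the bounds are optimal. The results do not cover other resampling schemes, or growing horizons with steps that are not small.

## Appendix

**Proof of Proposition 3.1.** First run the sampler on a fixed schedule $\mathbf t$. This part of the argument is standard (Chopin, 2004; Douc and Moulines, 2008). Given the past, the $N$ paths of epoch $j$ are independent and identically distributed. Let $e_j(F)$ be $\overline F$ minus its conditional mean.

By truncation and induction on $j$, $\overline F\to\mathbb E_{t_{j-1}}F$ in probability for every integrable or non-negative $F$. Hence $\pi^N_{t_j}(f)\to\pi_{t_j}(f)$ for integrable $f$, and $N/\mathrm{ESS}_k\to\chi_k$.

For square integrable $F$, apply this to the conditional moments of $F$ and to $\mathbb E_{t_{j-1},x}[F^2\mathbb I_{|F|>A}]$. We obtain convergence of the conditional variances and the conditional Lindeberg condition. Successive conditioning shows that the fields $\sqrt Ne_j$ converge jointly, in finite-dimensional distributions, to the $\mathbb G_j$.

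If $\pi_{t_i}(f)=0$, then
$$\pi^N_{t_i}(f)=\frac{e_i(W_{t_{i-1},t_i}f(X_{t_i}))+\pi^N_{t_{i-1}}(Q_{t_{i-1},t_i}f)}{\overline{W_{t_{i-1},t_i}}},$$
and the denominator tends to 1. For admissible $\mathbf t$, iteration gives $\sqrt N\,\overline F\Rightarrow G(F)$ for the centred functions in the statement. With (2), it also gives $Y_N\Rightarrow Y^{\mathbf t}$. All these limits hold jointly.

Let $\mathcal A^N_{\mathbf t}$ be the event that, for $0<k<n$, this sampler has $\mathrm{ESS}_k<N/c$ exactly when $k\in\mathbf t$. If both samplers use the same random numbers, the adaptive one follows $\mathbf t$ precisely on $\mathcal A^N_{\mathbf t}$, and their outputs then agree. It therefore suffices to find the limit of $\mathbb E[\psi(Y_N)\mathbb I_{\mathcal A^N_{\mathbf t}}]$ for each fixed schedule, and to sum over schedules.

Since $N/\mathrm{ESS}_k\to\chi_k$, this limit is zero for inadmissible schedules. For admissible ones, only the ties matter. At a tie, write $W=W_{s,k}$ and $F=W^2-2cW+c$. Then
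$$\mathrm{ESS}_k<N/c\iff\overline F-c(\overline W-1)^2>0.\tag{8}$$

We claim that $\sqrt N(\overline W-1)^2\to0$ in probability. The function $W-1$ is square integrable because $\chi_k=c$, so it suffices to check the earlier terms of (3) for $f_1=Q_{s,k}1-1$. With $f=\mathbb E_{s,\cdot}F$, the inequality $|W-1|\le F+C_c$ gives $|f_1|\le f+C_c$, for a constant $C_c$ depending only on $c$. Thus it suffices that $W_{t_{i-1},t_i}Q_{t_i,s}1(X_{t_i})$ be square integrable for $i<j$. This follows from the fourth moment condition in the statement, by Jensen's inequality. It does not follow from the square integrability of the arguments in $U_k^{\mathbf t}$ alone. *The hypothesis of Proposition 3.1 must therefore be read as including, at each tie, the arguments of the fields in $G(W_{s,k}-1)$.* With this addition, $\overline W-1=O_P(N^{-1/2})$ and the claim follows.

If $U^{\mathbf t}_k$ has positive variance, it has no atom at zero, so the indicator of (8) converges jointly with the other variables. If it has zero variance, then $F=0$ almost surely under $\mathbb E_s$. By (1) and induction, resampled particles almost surely avoid any $\pi_s$-null set. Thus $\overline F=0$ and (8) fails, in agreement with $U_k^{\mathbf t}=0$. This proves (4).

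Finally, each argument of a Gaussian field is a conditional expectation of a linear combination of terms $W_{u,k}$, $W_{u,n}\varphi(X_n)$ and $W_{u,s}W_{s,k}^2$, with $u\le s\le k$. By Hölder's inequality and (1),
$$\mathbb E_u[W_{u,s}^2W_{s,k}^4]\le(\mathbb E_uW_{u,k}^4)^{1/3}(\mathbb E_sW_{s,k}^4)^{2/3}.$$
The stated moment conditions are therefore sufficient, including for the addition just made. ∎

**Preliminaries for Proposition 3.2.** Constants $C$, and those in $O(\cdot)$, depend only on $(a,\lambda,c)$. We may assume that $\delta$, and hence $\varepsilon$ and $1/N$, is sufficiently small. Put
$$\theta=(1+\lambda)/2,\qquad \ell=\lceil a(\Lambda+1)/\varepsilon^2\rceil,\qquad s'=\min(s+\ell,n).$$

By (1), $\|w_kf(y)\|_p\le a\|f\|_p$. The centred functions $u_k=g_k-1$ satisfy $u_n=0$ and
$$u_{k-1}=K_k(w_k-1)+Q_{k-1,k}u_k.$$
Also $\Delta_k=(w_k-1)+w_ku_k(y)-u_{k-1}(x)$. Hence
$$\|u_k\|_{128}+\|\Delta_k\|_{128}\le C\varepsilon,\qquad d_k\le C\varepsilon^2.\tag{9}$$
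With (A3), this gives $C^{-1}\le n\varepsilon^2\le aD$.

**Lemma A.1.** *Let $p,q$ be as in (A2) and $0\le t-s\le\ell$. For $f\in L^p(\pi_t)$, put $A=|\pi_t(f)|$, $B=\|f-\pi_t(f)\|_p$ and $F=Q^{(q)}_{s,t}f$. Then*
$$|\pi_s(F)-\pi_t(f)|\le C\{(t-s)\varepsilon^2A+\varepsilon B\},$$
$$\|F-\pi_s(F)\|_p\le\theta^{t-s}B+C\varepsilon(A+\varepsilon B).$$

*Proof.* Write $Q^{(q)}_{k,t}f=a_k+f_k$ with $\pi_k(f_k)=0$, and let $b_k=\|f_k\|_p$. Since $\mu_k(w_k)=1$ and $w_k\le a$, we have $\mu_k(w_k^q)=1+O(\varepsilon^2)$ and $\|w_k^q-1\|_p\le C\varepsilon$. Since $\mu_k(w_kf_k)=0$,
$$|\mu_k(w_k^qf_k)|=|\mu_k((w_k^{q-1}-1)w_kf_k)|\le C\varepsilon b_k.$$
Using (A2) and $\lambda+C\varepsilon\le\theta$, we obtain
$$|a_{k-1}-a_k|\le C_0\varepsilon^2|a_k|+C_0\varepsilon b_k,\qquad b_{k-1}\le C_0\varepsilon|a_k|+\theta b_k.$$
Thus $|a_k|+C_0\varepsilon b_k/(1-\theta)$ grows by a factor of at most $1+C\varepsilon^2$ at each backward step. As $\ell\varepsilon^2\le C$, it follows that $|a_k|\le C(A+\varepsilon B)$ for $s\le k\le t$. The second recursion now gives the second claim. Summing the first recursion gives the first claim. ∎

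Fix $s$ and write $W_t=W_{s,t}$. The process $M_t=W_tg_t(X_t)$ is a martingale with increments $W_t\Delta_{t+1}(X_t,X_{t+1})$. Its predictable variation is
$$\langle M\rangle_t=\sum_{k=s}^{t-1}W_k^2\Gamma_k(X_k),\qquad\Gamma_k=K_{k+1}(\Delta_{k+1}^2).$$
Define
$$\Upsilon_s(x)=\max_{s\le t\le s'}\big|\mathbb E_{s,x}M_t^2-e^{D_t-D_s}\big|,$$
$$\Xi_s(x)=\mathbb E_{s,x}\Big[M_{s'}^{16}+\varepsilon^{-14}\sum_{t=s}^{s'}|M_t-W_t|^{16}+\varepsilon^{-14}\sum_{t=s}^{s'-1}|M_{t+1}-M_t|^{16}\Big].$$

**Lemma A.2.** *We have $\|\Upsilon_s\|_8\le C\varepsilon$, $\pi_s(\Xi_s)\le C$ and $\|\Xi_s-\pi_s(\Xi_s)\|_8\le C\varepsilon$.*

*Proof.* Let $y_t=\mathbb E_sM_t^2=\pi_sQ^{(2)}_{s,t}(g_t^2)$. Then
$$y_t-(1+d_t)y_{t-1}=\pi_sQ^{(2)}_{s,t-1}(\Gamma_{t-1}-d_tg_{t-1}^2).$$
The function in parentheses has mean $O(\varepsilon^4)$ and $L^2$ norm $O(\varepsilon^2)$. By Lemma A.1 the right side is $O(\varepsilon^3)$. Since $y_s=1+O(\varepsilon^2)$, iteration over at most $\ell$ steps gives $y_t=e^{D_t-D_s}+O(\varepsilon)$.

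Next,
$$\mathbb E_{s,x}M_t^2=g_s(x)^2+\sum_{k=s}^{t-1}Q^{(2)}_{s,k}\Gamma_k(x).$$
After centring, the $L^8$ norms of all these terms sum to at most $C\varepsilon+C\varepsilon^2\sum_{k=s}^{s'}(\theta^{k-s}+\varepsilon)\le C\varepsilon$. This proves the first claim.

Finally,
$$\Xi_s=Q^{(16)}_{s,s'}(g_{s'}^{16})+\varepsilon^2\sum_{t=s}^{s'}Q^{(16)}_{s,t}R_t,\qquad R_t=\varepsilon^{-16}\{u_t^{16}+\mathbb I_{t<s'}K_{t+1}(\Delta_{t+1}^{16})\}.$$
By (9), $\|R_t\|_8\le C$ and $\|g_{s'}^{16}-1\|_8\le C\varepsilon$. Applying Lemma A.1 to each term gives the other two claims. ∎

Call a probability measure $\nu$ *good at time $s$* if
$$\nu(\Xi_s)\le\pi_s(\Xi_s)+1,\qquad\nu(\Upsilon_s)\le\pi_s(\Upsilon_s)+\varepsilon^{1/2}.$$

**Lemma A.3.** *With probability at least $1-CDN^{-3/2}$, the measure $\pi_s^N$ is good at time $s$ for every $s<n$.*

*Proof.* Let $\mathcal F_{k-1}$ be the history before any resampling at time $k-1$. Given $\mathcal F_{k-1}$, step $k$ produces independent pairs $(x^i,y^i)$ with known coefficients $\omega_i$. These equal $1/N$ after resampling or initialization, and are the normalized weights otherwise.

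In both cases $\sum_i\omega_i^2\le c/N$, and $m_k(F)=\sum_i\omega_iF(x^i,y^i)$ has conditional mean $\pi_{k-1}^N(K_kF)$. We now write $e_k(F)$ for $m_k(F)$ minus this mean. Note that $\pi_k^N(f)=m_k(w_kf)/m_k(w_k)$.

Let $\Omega_k=\{m_j(w_j)\ge\theta\text{ for all }j\le k\}$, and put
$$I_k=\sup\{\mathbb E[\pi_k^N(f)\mathbb I_{\Omega_k}]:f\ge0,\ \|f\|_2\le1\}.$$
For such $f$, we have $Q_{k-1,k}f\le a+|Q_{k-1,k}(f-\pi_k(f))|$, and the last term has $L^2$ norm at most $\lambda$. Hence $I_k\le(a+\lambda I_{k-1})/\theta$. Since $I_0\le1$ and $\lambda<\theta$,
$$\mathbb E[\pi_k^N(|f|)\mathbb I_{\Omega_k}]\le C\|f\|_2.\tag{10}$$

Let $F_i$ be $F(x^i,y^i)$ minus its conditional mean. Expanding the fourth power and using the Cauchy–Schwarz inequality gives
$$\mathbb E[e_k(F)^4\mid\mathcal F_{k-1}]\le3\,\mathbb E\Big[\Big(\sum_i\omega_i^2F_i^2\Big)^2\Bigm|\mathcal F_{k-1}\Big]\le48\Big(\sum_i\omega_i^3\Big)\pi^N_{k-1}(K_kF^4).\tag{11}$$
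Since $\sum_i\omega_i^3\le(c/N)^{3/2}$, (10) yields $\|e_k(F)\mathbb I_{\Omega_{k-1}}\|_4\le CN^{-3/8}\|F\|_8$.

If $\pi_t(f)=0$, iterating the formula for $\pi_k^N$ shows that, on $\Omega_t$,
$$|\pi_t^N(f)|\le\sum_{k=1}^t\theta^{-(t-k+1)}|e_k(w_kQ_{k,t}f)|.\tag{12}$$
By (A2), therefore,
$$\|\pi_t^N(f)\mathbb I_{\Omega_t}\|_4\le CN^{-3/8}\|f\|_8.\tag{13}$$

Now $m_k(w_k)-1=e_k(w_k-1)+\pi_{k-1}^N(K_k(w_k-1))$. Markov's inequality and a sum over $k$ give
$$\mathbb P(\Omega_n^c)\le Cn\varepsilon^4N^{-3/2}.$$
By (13) and Lemma A.2, the probability that $\Omega_s$ holds but $\pi_s^N$ is not good is at most $C\varepsilon^2N^{-3/2}$. Sum over $s$ and use $n\varepsilon^2\le aD$. ∎

**Lemma A.4.** *Start $N$ independent paths at time $s$ from a good measure $\nu$, and run them to time $s'$ without resampling. With probability at least $1-CN^{-2}$, for all $s\le t\le s'$,*
$$\begin{gathered}|\overline{M_t}-1|+|\overline{W_t}-1|\le C\rho,\qquad\overline{W_t^3}\le C,\\ \big|\overline{W_t^2}-e^{D_t-D_s}\big|+\big|\overline{\langle M\rangle_t}-(e^{D_t-D_s}-1)\big|\le C\rho.\end{gathered}\tag{14}$$
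*Moreover, for a single path,*
$$\nu(u_s^{16})\le C\varepsilon^{14},\qquad\sum_{t=s}^{s'-1}\mathbb E|M_{t+1}-M_t|^4\le C\varepsilon^2.\tag{15}$$

*Proof.* Norms in this proof refer to paths started from $\nu$. Put $M^*=\max_tM_t$ and $B^*=\max_t|M_t-W_t|$. The bound $\nu(\Xi_s)\le C$ and Doob's inequality give
$$\|M^*\|_{16}\le C,\qquad\|B^*\|_{16}\le C\varepsilon^{7/8},\qquad\sum_t\mathbb E|M_{t+1}-M_t|^{16}\le C\varepsilon^{14}.$$
There are $O(\varepsilon^{-2})$ terms in the sum. The inequalities of Hölder and Jensen therefore give (15), and also $\sum_t\|W_t^2\Gamma_t(X_t)\|_8\le C$.

By the Marcinkiewicz–Zygmund inequality, the centred average of $N$ independent copies of $F$ has $L^8$ norm at most $CN^{-1/2}\|F\|_8$. Apply this, with Doob's inequality, to the martingales $M$ and $M^2-\langle M\rangle$, which are bounded in $L^8$. Apply it also to each increment of $\langle M\rangle$, and sum.

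It follows that the maximal deviations of $\overline M$, $\overline{M^2}$ and $\overline{\langle M\rangle}$ from their means have $L^8$ norm $O(N^{-1/2})$. They are at most $N^{-1/4}\le\rho$ with probability $1-O(N^{-2})$. The means satisfy
$$\mathbb EM_t=1+O(\varepsilon^{7/8}),\qquad\mathbb EM_t^2=e^{D_t-D_s}+O(\varepsilon^{1/2}),\qquad\mathbb E\langle M\rangle_t=\mathbb EM_t^2-\mathbb EM_s^2.$$

To pass from $M$ to $W$, note that
$$|W_t-M_t|+|W_t^2-M_t^2|\le B^*(1+2M^*+B^*).$$
The right side has $L^8$ norm $O(\varepsilon^{7/8})$, so its average is $O(\rho)$ with probability $1-O(N^{-2})$. Finally, $W_t^3\le(M^*+B^*)^3$, which is bounded in $L^4$. Its average is $O(1)$ with probability $1-O(N^{-2})$. ∎

**Proof of Proposition 3.2(a).**

*Step 1: the epochs.* Consider an epoch starting at $s$ and ending at $T$. Given the history at $s$, its paths are independent, start from $\nu=\pi_s^N$, and are observed until the stopping time $T$. Call the epoch *regular* if $\nu$ is good and (14) holds for $s\le t\le T\wedge s'$. At those times,
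$$N/\mathrm{ESS}_t=e^{D_t-D_s}+O(\rho),\tag{16}$$
where the ESS at $t=s$ is understood to be $N$.

A regular epoch has $T\le s'$. Otherwise $s'=s+\ell<n$, so $D_{s'}-D_s\ge\Lambda+1$ by (A3), and (16) would trigger resampling at $s'$. Applying (16) at $T-1$ and $T$, and using (9), we obtain
$$D_T-D_s\le\Lambda+C\rho,\qquad D_T-D_s\ge\Lambda-C\rho\quad\text{if }T<n.\tag{17}$$

Call an epoch *counted* if its initial measure is good and all earlier epochs are regular. This is decided at its start. By (17), at most $1+2D/\Lambda\le CD$ epochs are counted. Let $\mathcal G$ be the event that all epochs are regular. Lemmas A.3 and A.4 give
$$\mathbb P(\mathcal G^c)\le CDN^{-3/2}\le C\delta.$$

On $\mathcal G$, put $z_j=D_{T_j}-D_{T_{j-1}}$. Since $\Psi$ is Lipschitz and $\sum_jz_j=D$, (17) gives
$$\sum_{j=1}^{r+1}(e^{z_j}-1)=\Psi(r\Lambda+z_{r+1})+O(\rho D)=\Psi(D)+O(\rho D).\tag{18}$$
As $D\le\Psi(D)\le cD$, (16) and (18) prove the claim about $\widehat V$.

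*Step 2: a martingale.* If epoch $j$ is counted, set
$$Y_j=\overline{M_{T\wedge s'}}/\nu(g_s)-1.$$
Otherwise set $Y_j=0$. In a counted epoch, $\sqrt NY_j$ is the sum of the martingale differences
$$\frac{\sqrt N(\overline{M_s}-\nu(g_s))}{\nu(g_s)},\qquad\frac{\sqrt N(\overline{M_t}-\overline{M_{t-1}})}{\nu(g_s)},\quad s<t\le T\wedge s'.$$
Their conditional variances add up to
$$V_j=\{\operatorname{var}_\nu(g_s)+\overline{\langle M\rangle_{T\wedge s'}}\}/\nu(g_s)^2.$$
Put $V_j=0$ for other epochs. By (15), $\nu(g_s)=1+O(\rho)$ and $\operatorname{var}_\nu(g_s)=O(\rho)$. Also by (15), the fourth moments of the differences in one epoch sum to $O(\varepsilon^2)$.

Let $S=\sqrt N\sum_jY_j$ and $V=\sum_jV_j$. By (14) and (18), $V=\Psi(D)\{1+O(\rho)\}$ on $\mathcal G$.

We use the following theorem (Heyde and Brown, 1970; Haeusler, 1988). For martingale differences $\xi_i$ whose conditional variances have sum $\mathcal V$,
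$$\mathcal K\Big(\sum_i\xi_i\Big)\le C\Big\{\sum_i\mathbb E\xi_i^4+\mathbb E(\mathcal V-1)^2\Big\}^{1/5},$$
with an absolute constant $C$.

Apply it to $S/\sqrt{\Psi(D)}$, stopped just before its predictable variation would exceed 2. This stopping changes nothing on $\mathcal G$. The fourth moments sum to $O(\varepsilon^2)$, and $\mathbb E(\mathcal V-1)^2\le C\rho^2+\mathbb P(\mathcal G^c)$. Hence
$$\mathcal K\big(S/\sqrt{\Psi(D)}\big)\le C\delta^{1/5}.\tag{19}$$

*Step 3: the logarithm.* By optional stopping, $NY_j^2-V_j$ has mean zero given the history at the start of epoch $j$. Its conditional second moment is bounded, by Doob's inequality and the moment bounds in Lemma A.4. Thus $R=N\sum_jY_j^2-V$ satisfies $\mathbb ER^2\le CD$.

On $\mathcal G$ we have $|Y_j|\le C\rho$, so (2) gives
$$\log\mathcal Z=\sum_j\log(1+Y_j)=\frac S{\sqrt N}-\frac{\Psi(D)}{2N}+O\Big(\frac{|R|+\rho D}N\Big).$$
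After multiplication by $\sqrt{N/\Psi(D)}$, the last term has $L^2$ norm on $\mathcal G$ at most
$$C\big(N^{-1/2}+\rho\sqrt{D/N}\big)\le C\delta^{1/2}.$$

We now use an elementary perturbation bound. If $|Y'-Y|\le h(1+|Y|)$ outside an event of probability $\kappa$, with $h\le1/2$, then
$$\mathcal K(Y')\le\mathcal K(Y)+\kappa+Ch.\tag{20}$$
Taking $h=\delta^{1/3}$, Chebyshev's inequality and (19) prove (5) for $v=\Psi(D)$. On $\mathcal G$, replacing $\Psi(D)$ by $\widehat V$ shifts the statistic by $O(\rho\sqrt{D/N})$ and multiplies it by $1+O(\rho)$. A second use of (20) completes the proof. ∎

**Proof of Proposition 3.2(b).** Let $b=n-\lceil\varepsilon^{-1/2}\rceil$. For small $\varepsilon$, we have $b>0$ and $n-b\le\ell$. Let $\omega_i$ and $x^i$ be the coefficients and starting points of step $b+1$, as in Lemma A.3. Put $\tau^2=\sum_i\omega_i^2\ge1/N$ and $W^i=W^i_{b,n}$. Then
$$\sqrt{\mathrm{ESS}_n}\,\pi_n^N(\varphi)=\frac{\tau^{-1}\sum_i\omega_iW^i\varphi(X_n^i)}{\tau^{-1}\{\sum_i\omega_i^2(W^i)^2\}^{1/2}}.\tag{21}$$

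Let $H\in\mathcal F_b$ be the event that $\Omega_b$ holds and that the coefficients satisfy $\sum_i\omega_i^3\le C_1N^{-2}$ at each of the steps $1,\ldots,b+1$. For large enough $C_1$, (14) shows that $H$ contains the event $\mathcal G\cap\Omega_n$ of the unmodified sampler. Hence $\mathbb P(H^c)\le C\delta$. The Cauchy–Schwarz inequality and (10) give
$$\mathbb E\Big[\mathbb I_H\tau^{-2}\sum_i\omega_i^2|f(x^i)|\Big]\le C\{\mathbb E[\mathbb I_H\pi_b^N(f^2)]\}^{1/2}\le C\|f\|_4.\tag{22}$$

By (A2), $f_0=Q_{b,n}\varphi$ is centred and $\|f_0\|_8\le C\varepsilon$. By Lemma A.1,
$$\|Q^{(q)}_{b,n}f-\pi_n(f)\|_4\le C\varepsilon\|f\|_4,\qquad q=1,2,3.\tag{23}$$

Given $\mathcal F_b$ and the $x^i$, the numerator of (21) is a sum of independent variables. On $H$ it has the following properties.

- Its conditional mean is $\tau^{-1}\{\pi_b^N(f_0)+e_{b+1}(f_0)\}$, with $f_0$ viewed as a function of the first coordinate. Using $\sum_i\omega_i^3\le C_1N^{-2}$ in (11) and (12) shows that this has $L^4$ norm $O(\varepsilon)$.
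- Its conditional variance is $\tau^{-2}\sum_i\omega_i^2(Q^{(2)}_{b,n}\varphi^2-f_0^2)(x^i)$. By (22) and (23), this differs from 1 by $O(\varepsilon)$ in $L^1$.
- Since $\max_i\omega_i/\tau\le CN^{-1/6}$, applying (22) to $Q^{(3)}_{b,n}|\varphi|^3$ shows that the sum of the conditional third absolute moments has expectation $O(N^{-1/6})$.

Apply the Berry–Esseen theorem for independent summands where the conditional variance is at least $1/2$. The numerator is then within $C(N^{-1/6}+\varepsilon+\delta)$ of $\mathcal N(0,1)$ in Kolmogorov distance.

By the triangle inequality, the squared difference between the denominator and 1 is at most $\tau^{-2}\sum_i\omega_i^2(W^i-1)^2$. Its expectation on $H$ is $O(\varepsilon)$, by (23) and (22) with $f=Q^{(2)}_{b,n}1-2Q_{b,n}1+1$. Using (20) with $h$ of order $\varepsilon^{1/3}$ proves (6).

For the unmodified sampler, (17) gives $|D_{T_j}-j\Lambda|\le C\rho D$ on $\mathcal G$ for $j\le r$. Also $D-D_b\le C\varepsilon^{3/2}\le C\rho D$. The separation condition, with a large enough constant, therefore excludes resampling after time $b$ on $\mathcal G$. The two samplers agree on that event. ∎

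**Proof of Proposition 4.1.** Assumption (A1) is immediate. The operator $f\mapsto K_kf-\pi_k(f)$ has norm at most $\beta$ on $L^2(\pi_k)$ and at most 2 on $L^\infty(\pi_k)$. By the Riesz–Thorin theorem, its norm on $L^p(\pi_k)$ is at most $2\beta^{2/p}$. Since $Q^{(q)}_{k-1,k}f=w_k^qK_kf$, (A2) holds for any $\lambda\in(2a_0^{16}\beta^{1/64},1)$. In particular, (9) holds.

Let $v_k=K_k(u_k^2)-(K_ku_k)^2$. Then $d_k=\pi_{k-1}(w_k^2v_k)$. By (9) and the Cauchy–Schwarz inequality, $d_k=\pi_k(v_k)+O(\varepsilon^3)$. Invariance gives
$$(1-\beta^2)\|u_k\|_2^2\le\pi_k(v_k)\le\|u_k\|_2^2.\tag{24}$$

Since $w_k-1=u_{k-1}-Q_{k-1,k}u_k$, we have $\varepsilon/a_0\le\|u_{k-1}\|_2+\|u_k\|_2$. Hence
$$d_{k-1}+d_k\ge(1-\beta^2)\varepsilon^2/(2a_0^2)-O(\varepsilon^3),\qquad 2\le k\le n.$$
Summing over disjoint pairs proves (A3). The upper bound in (24), together with (7) and $u_n=0$, gives $\sigma^2_{SMC,n}\ge2D-O(n\varepsilon^3)=(2-O(\varepsilon))D$. ∎
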